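\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{E}
\newcommand{\EA}{(1+1)~EA\xspace}
\newcommand{\wop}{w.\,o.\,p.\@\xspace}
\newcommand{\LO}{\textsc{LeadingOnes}\xspace}
\newcommand{\Ridge}{\textsc{Ridge}\xspace}

\title{A Short Analysis of Algorithm Configurators\\ Tuning the Mutation Rate of the (1+1) EA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hall, Oliveto and Sudholt proved that the configurator ParamRLS-F identifies the best mutation rate $\chi/n$ of the \EA for \LO, where $\chi\in\{0.1,0.2,\dots,3.0\}$, for almost all quadratic cutoff times. Their proof iterates recurrences by computer over more than $770{,}000$ periods and needs a second computation for large cutoff times. We give a short, self-contained proof that can be checked by hand. The lead of one rate over another is an explicit integral, and one estimate of its sign decides all the required comparisons, for small and large cutoff times alike. The proof covers every cutoff time of the original theorem and extends to any constant discretisation of the parameter. We also recover the accompanying results on \Ridge and on the optimisation time metric, correcting one constant.
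\end{abstract}

\section{Introduction}

The performance of a search heuristic depends on its parameters, and these are often set by an algorithm configurator such as ParamILS~\cite{paramils}. A configurator compares parameter values by running the heuristic up to a cutoff time. Kleinberg \emph{et al.}~\cite{kleinberg} showed that common configurators can be slow in the worst case, whereas experiments by Pushak and Hoos~\cite{pushak} suggest that the parameter landscapes met in practice are often unimodal.

Hall, Oliveto and Sudholt~\cite{hos19} began the runtime analysis of configurators on specific problems, using a simple configurator called ParamRLS. In~\cite{hos20} they studied how it tunes the mutation rate $\chi/n$ of the \EA. Their main theorem~\cite[Theorem~4.1]{hos20} concerns \LO, the values $\chi\in\{0.1,\dots,3.0\}$, and the variant ParamRLS-F, which compares the best fitness values found. For fifteen ranges of quadratic cutoff times, and for all larger cutoff times, it states that the best $\chi$ is found in a constant expected number of comparisons and is returned with overwhelming probability. The proof has ten lemmas. It encloses the fitness between two recurrences, which a program iterates over at least $772{,}075$ periods for each of the thirty rates. Cutoff times that allow the optimum to be found need a further argument and a table of $225$ computed values. This line of work was continued in~\cite{hosfast,thesis,hos22}, but we know of no proof of the theorem that avoids these computations.

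The behaviour of a single run is well understood. Ladret~\cite{ladret} proved that the optimisation time is asymptotically normal with mean $(1+o(1))(e^\chi-1)n^2/(2\chi^2)$. B\"ottcher \emph{et al.}~\cite{bdn} and Sudholt~\cite{sudholt} determined its exact expectation. Doerr, Jansen, Witt and Zarges~\cite{djwz} wrote the time to reach a given fitness as a sum of independent variables (see~\cite[Corollary~4]{doerr} for a general proof). For $\chi=1$ they inverted this relation to locate the fitness at a given time. K\"otzing and Witt~\cite{kw} obtained further bounds of this kind and pointed out their relevance to configurators. Vinokurov and Buzdalov~\cite{vb} studied optimal parameters for a fixed target fitness.

In this paper we prove the theorem of Hall \emph{et al.} in three steps. First, we locate the fitness by the inversion method of~\cite{djwz} (Lemma~\ref{lem:curve}). This step is known in substance, and we include a full proof. Second, we compare two rates $a<b$ at the cutoff time or when one of them finds the optimum, whichever comes first. At that moment the lead of $b$ is an explicit integral (Lemma~\ref{lem:lead}), so large cutoff times need no separate treatment. Third, we determine the sign of this integral for all neighbouring rates at once (Lemma~\ref{lem:sign}). All fourteen boundaries between the ranges in~\cite{hos20} turn out to follow one rule: the smaller rate overtakes the larger after about $1.961n^2/(ab)$ iterations. The last two steps are our contribution. The passage from a unimodal landscape to the runtime of the configurator follows~\cite{hos20}.

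The proof of the main theorem is contained in Sections~\ref{sec:prelim} and~\ref{sec:main}. The later sections use the same lemmas to treat arbitrary discretisations, an extension anticipated in~\cite{hos20}, and to derive the other three theorems of that paper.

\section{Preliminaries}\label{sec:prelim}

We use the setting of~\cite{hos20}. All statements are for sufficiently large $n$. An event occurs \emph{with overwhelming probability} (\wop) if it fails with probability $\exp(-\Omega(n^\gamma))$ for some constant $\gamma>0$.

\subsection{The Target Algorithm and the Problem Classes}

The \EA with parameter $\chi$ maintains a string $x\in\{0,1\}^n$. In each iteration it flips every bit of a copy of $x$ independently with probability $\chi/n$, and the copy replaces $x$ unless its fitness is lower. We write $F_\chi(t)$ for the fitness after $t$ iterations and $T_\chi$ for the first time at which $x$ is optimal.

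The function \LO (LO) is the length of the longest prefix of ones, and the initial string is uniformly random. The function \Ridge equals $n+i$ at $1^i0^{n-i}$, and $n$ minus the number of ones elsewhere. For \Ridge the initial string is $0^n$. The other instances of the two classes arise by XOR with a fixed string and behave identically.

\subsection{The Configurator: ParamRLS}

For positive integer constants $d$ and $\phi$, the configurations are the values $\chi\in\Theta=\{1/d,2/d,\dots,\phi\}$. Two of them are \emph{neighbours} if they differ by $1/d$. ParamRLS holds an \emph{active parameter}, initially uniform in $\Theta$. In each step it proposes to add or subtract $1/d$, each with probability $1/2$, compares the proposal with the active parameter, and keeps the winner. A proposal outside $\Theta$ always loses.

A \emph{comparison} consists of $r$ runs, where $r\ge1$ is at most polynomial in $n$. In a \emph{run}, both configurations are executed independently for $\kappa$ iterations, where $\kappa$ is the \emph{cutoff time}. In ParamRLS-F the higher final fitness wins the run. If the final values are equal, the configuration that reached this value earlier wins. The comparison goes to the configuration with more wins, and a fair coin settles ties.

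We call the landscape \emph{unimodal with optimum $c$} if, for any two neighbours, the one nearer to $c$ wins a run with overwhelming probability. By a union bound over the $r$ runs, the same then holds for comparisons.

Under the \emph{optimisation time metric}, an execution reports only $T_\chi$, or a fixed multiple of $\kappa$ if $T_\chi>\kappa$. A configurator is \emph{blind} if, on an event of overwhelming probability, it acts as it would if all configurations performed equally.

\subsection{Runs and Comparisons}

We use two standard results. \emph{Hoeffding's inequality}~\cite{hoeffding} states that a sum of $k$ independent variables with values in $[0,L]$ deviates from its mean by $\lambda$ or more with probability at most $2\exp(-2\lambda^2/(kL^2))$. The \emph{additive drift theorem}~\cite{heyao} states that a process on $\{0,\dots,m\}$ whose conditional expected decrease is at least $\gamma>0$ in every positive state hits $0$ in expected time at most $m/\gamma$.

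The first lemma identifies a moment at which a run is decided.

\begin{lemma}\label{lem:decide}
In a run between $a$ and $b$, let $\sigma=\min\{\kappa,T_a,T_b\}$. If $F_a(\sigma)>F_b(\sigma)$, then $a$ wins.
\end{lemma}

\begin{proof}
This is clear if $\sigma=\kappa$. Otherwise $a$ is at the optimum at time $\sigma$ and $b$ is not. Hence $b$ either ends with a lower fitness or reaches the optimum later.
\end{proof}

The second lemma collects the arguments of~\cite{hos20} about the configurator itself.

\begin{lemma}\label{lem:tuner}
Consider ParamRLS-F and let $c\in\Theta$.
\begin{enumerate}
\item[(i)] Suppose that every comparison of neighbours is won by the one nearer to $c$ with probability at least $1-\eta>1/2$. Then the expected number of comparisons until the active parameter equals $c$ is at most $(d\phi-1)/(1/2-\eta)$.
\item[(ii)] Suppose that the landscape is unimodal with optimum $c$. Then this expectation is at most $2d\phi$, and \wop $c$ wins a comparison against any other configuration. Moreover, for every constant $\varepsilon>0$ and every $N\ge n^\varepsilon$, \wop the active parameter after $N$ comparisons is $c$.
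\end{enumerate}
\end{lemma}

\begin{proof}
(i) The distance to $c$, counted in steps of $1/d$, is at most $d\phi-1$. While positive, it falls by one with probability at least $(1-\eta)/2$ and rises by one with probability at most $\eta/2$. Apply the additive drift theorem.

(ii) The first claim follows from (i) with $\eta=o(1)$. For the second, execute every configuration once. Winning is a transitive relation on these executions, so \wop $c$ beats all others. Now take a union bound over the $r$ runs.

For the third claim, call a proposal \emph{good} if it points towards $c$, or points upwards when the active parameter is $c$. Proposals are good independently with probability $1/2$. Consider the last $M=\min\{N,n\}$ comparisons. With overwhelming probability all of them are won by the value nearer to $c$ and, by Hoeffding's inequality, at least $M/4\ge d\phi$ of their proposals are good. The distance then falls to zero and stays there.
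\end{proof}

\section{Tuning the \EA for \LO}

\subsection{Analysis of ParamRLS-F Tuning for LO}\label{sec:main}

We prove the following form of the main theorem.

\begin{theorem}\label{thm:main}
Let ParamRLS-F tune the \EA for LO with $d=10$ and $\phi=3$. Let $\kappa=\alpha n^2$, where $\alpha$ may depend on $n$ but is bounded below by a positive constant. Let $c\in\{1.6,1.7,\dots,3.0\}$ satisfy
\begin{align}
c=3.0\quad&\text{or}\quad \alpha\,c\,(c+0.1)\ge1.9614,\tag{L}\label{eq:L}\\
c=1.6\quad&\text{or}\quad \alpha\,c\,(c-0.1)\le1.9607.\tag{U}\label{eq:U}
\end{align}
Then the landscape is unimodal with optimum $c$, and:
\begin{itemize}
\item The value $c$ is optimal for this cutoff time: \wop it wins a comparison against any other configuration.
\item The active parameter reaches $c$ after at most $2d\phi$ comparisons in expectation.
\item For every constant $\varepsilon>0$, if ParamRLS-F makes $N\ge n^\varepsilon$ comparisons, then \wop it returns $c$.
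\end{itemize}
\end{theorem}

Table~\ref{tab:ranges} lists the ranges of cutoff times from~\cite{hos20} and shows that each satisfies \eqref{eq:L} and \eqref{eq:U}. Theorem~\ref{thm:main} therefore contains~\cite[Theorem~4.1]{hos20}. The table serves only to compare the two statements and is not used in the proof.

\begin{table}[t]
\centering\small
\begin{tabular}{ccccc}
\toprule
$c$ & $\alpha_{\min}$ & $\alpha_{\max}$ & $\alpha_{\min}\,c\,(c+0.1)\ge$ & $\alpha_{\max}\,c\,(c-0.1)\le$\\
\midrule
3.0 & 0.000030 & 0.225138 & --     & 1.9588\\
2.9 & 0.225628 & 0.241246 & 1.9629 & 1.9590\\
2.8 & 0.241720 & 0.259143 & 1.9627 & 1.9592\\
2.7 & 0.259600 & 0.279105 & 1.9625 & 1.9594\\
2.6 & 0.279545 & 0.301461 & 1.9624 & 1.9595\\
2.5 & 0.301885 & 0.326611 & 1.9622 & 1.9597\\
2.4 & 0.327018 & 0.355040 & 1.9621 & 1.9599\\
2.3 & 0.355431 & 0.387346 & 1.9619 & 1.9600\\
2.2 & 0.387720 & 0.424266 & 1.9618 & 1.9602\\
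2.1 & 0.424623 & 0.466723 & 1.9617 & 1.9603\\
2.0 & 0.467064 & 0.515884 & 1.9616 & 1.9604\\
1.9 & 0.516208 & 0.573238 & 1.9615 & 1.9605\\
1.8 & 0.573546 & 0.640714 & 1.9615 & 1.9606\\
1.7 & 0.641006 & 0.720843 & 1.9614 & 1.9607\\
1.6 & 0.721118 & $\infty$ & 1.9614 & --\\
\bottomrule
\end{tabular}
\caption{The ranges $\alpha_{\min}n^2\le\kappa\le\alpha_{\max}n^2$ of~\cite[Table~1]{hos20}. The last row contains both of the ranges $[0.721118,0.772075]$ and $[0.772076,\infty)$ that are treated there.}
\label{tab:ranges}
\end{table}

We first show that the fitness follows a deterministic curve. Define
\[
\tau_\chi(x)=\frac{e^{\chi x}-1}{2\chi^2}
\qquad\text{and}\qquad
f_\chi(s)=\frac{\ln(1+2\chi^2s)}{\chi}.
\]
These functions are increasing and inverse to each other on $[0,\infty)$, and $f_\chi'\le2\chi$ there.

\begin{lemma}\label{lem:curve}
For every constant $\chi>0$, with overwhelming probability,
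\[
\frac{T_\chi}{n^2}=\tau_\chi(1)+O(n^{-1/5})
\qquad\text{and}\qquad
\frac{F_\chi(t)}{n}=f_\chi\Big(\frac{t}{n^2}\Big)+O(n^{-1/5})\quad\text{for all }t\le T_\chi .
\]
The implied constants depend only on $\chi$.
\end{lemma}

\begin{proof}
Let $p=\chi/n$, let $H_k$ be the first time at which the fitness is at least $k$, and put $W_i=H_{i+1}-H_i$ for $0\le i<n$. Thus $H_0=0$ and $H_n=T_\chi$.

An offspring is accepted exactly when no leading one of its parent is flipped. So $H_0,\dots,H_i$ and all acceptance decisions up to time $H_i$ depend only on the initial values and mutations of the first $i$ bits. At time $H_i$, bit $i+1$ equals its initial value plus its number of accepted flips, modulo~$2$. That initial value is uniform and independent of all the other quantities just mentioned. Hence the bit is uniform and independent of $W_0,\dots,W_{i-1}$. If it is $1$, then $W_i=0$. If it is $0$, then $W_i$ is the waiting time for a mutation that flips bit $i+1$ and none of the first $i$ bits. This time is geometric with success probability $q_i=p(1-p)^i=\Theta(1/n)$. The $W_i$ are therefore independent, and
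\[
\E[H_k]=\sum_{i<k}\frac1{2q_i}=\frac{(1-p)\big((1-p)^{-k}-1\big)}{2p^2}=n^2\tau_\chi(k/n)+O(n).
\]

Cap each $W_i$ at $L=\lceil n^{6/5}\rceil$. Since $(1-q_i)^L=\exp(-\Omega(n^{1/5}))$, \wop this changes none of them, and it lowers each mean by $(1-q_i)^L/(2q_i)=o(1)$. Apply Hoeffding's inequality to the capped sums with $\lambda=n^{9/5}$, and take a union bound over $k$. With probability $1-\exp(-\Omega(n^{1/5}))$ we obtain
\[
H_k/n^2=\tau_\chi(k/n)+O(n^{-1/5})\qquad\text{for all }k\le n.
\]
The case $k=n$ is the first claim. If $t\le T_\chi$ and $F_\chi(t)=k$, then either $k<n$ and $H_k\le t<H_{k+1}$, or $k=n$ and $t=H_n$. In both cases $t/n^2=\tau_\chi(k/n)+O(n^{-1/5})$, and applying $f_\chi$ gives the second claim.
\end{proof}

The difference between two of these curves is governed by the integral
\[
I_\delta(z)=\int_0^z\frac{1-u}{(1+u)^2+\delta u}\,du .
\]

\begin{lemma}\label{lem:lead}
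Consider a run between positive constants $a<b$ with cutoff time $\kappa=\alpha n^2$. Let $\sigma=\min\{\kappa,T_a,T_b\}$,
\[
\delta=\frac{(b-a)^2}{ab}
\qquad\text{and}\qquad
z=\min\Big\{2ab\alpha,\ \frac ba(e^a-1),\ \frac ab(e^b-1)\Big\}.
\]
Then, with overwhelming probability,
\[
\frac{F_b(\sigma)-F_a(\sigma)}{n}=\frac{b-a}{ab}\,I_\delta(z)+O(n^{-1/5}).
\]
\end{lemma}

\begin{proof}
With $u=2abs$ we have
\[
f_b'(s)-f_a'(s)=\frac{2b}{1+2b^2s}-\frac{2a}{1+2a^2s}=\frac{2(b-a)(1-u)}{(1+u)^2+\delta u}.
\]
Integrating from $0$ gives
\begin{equation}\label{eq:identity}
f_b(s)-f_a(s)=\frac{b-a}{ab}\,I_\delta(2abs).
\end{equation}
Now take $s=\min\{\alpha,\tau_a(1),\tau_b(1)\}$, so that $2abs=z$. By Lemma~\ref{lem:curve}, \wop we have $\sigma/n^2=s+O(n^{-1/5})$. Since $\sigma\le T_a$ and $\sigma\le T_b$, the same lemma gives $F_\chi(\sigma)/n=f_\chi(s)+O(n^{-1/5})$ for both $\chi=a$ and $\chi=b$.
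\end{proof}

It remains to find the sign of $I_\delta$. Its positive zero hardly depends on $\delta$, which is why one rule covers all the ranges.

\begin{lemma}\label{lem:sign}
\leavevmode
\begin{enumerate}
\item[(i)] If $0\le\delta\le1/2$ and $0<z\le3.9214$, then $I_\delta(z)>0$.
\item[(ii)] If $0\le\delta\le1/272$ and $z\ge3.9228$, then $I_\delta(z)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $I_\delta$ vanishes at $0$, increases strictly on $[0,1]$ and decreases strictly afterwards. It therefore suffices to treat $z=3.9214$ in (i) and $z=3.9228$ in (ii). Subtracting the integrands gives
\[
I_\delta(z)-I_0(z)=\delta\int_0^z g(u)w(u)\,du,
\qquad g(u)=\frac{u(u-1)}{(1+u)^4},
\qquad w(u)=\frac{(1+u)^2}{(1+u)^2+\delta u}.
\]
Here $8/9\le w\le1$, because $\delta u\le u/2\le(1+u)^2/8$. The function $g$ is negative on $(0,1)$ and positive afterwards, and it has the antiderivative $-y^{-1}+\frac32y^{-2}-\frac23y^{-3}$, where $y=1+u$. This gives $\int_0^1g=-1/24$, and $0.06\le\int_1^zg\le0.063$ for $3.9\le z\le4$. For such $z$, the integral of $gw$ lies between $\frac89\cdot0.06-\frac1{24}>0$ and $0.063-\frac89\cdot\frac1{24}<0.026$. Thus
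\[
I_0(z)\le I_\delta(z)\le I_0(z)+0.026\,\delta .
\]
Finally, $I_0(z)=2z/(1+z)-\ln(1+z)$, so
\begin{align*}
I_0(3.9214)&=1.593611\ldots-1.593593\ldots>0,\\
I_0(3.9228)&=1.593727\ldots-1.593877\ldots<-10^{-4}<-0.026/272 .\qedhere
\end{align*}
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a$ and $b=a+0.1$ be neighbours, and take $\delta$ and $z$ from Lemma~\ref{lem:lead}. Note that $\delta=0.01/(ab)\le1/2$, and that $3.95<e^{1.6}-1<4$ and $e^{1.7}-1>4.4$.

Suppose that $b\le c$. If $c>1.6$, then $z\le2ab\alpha\le3.9214$ by \eqref{eq:U}. If $c=1.6$, then $z\le\frac{15}{16}(e^{1.6}-1)<3.75$. In both cases $I_\delta(z)>0$ by Lemma~\ref{lem:sign}(i).

Otherwise $a\ge c\ge1.6$ and $c<3.0$. Then $\delta\le0.01/(1.6\cdot1.7)=1/272$. The first term in the definition of $z$ is at least $3.9228$ by \eqref{eq:L}. The second exceeds $e^{1.6}-1>3.95$, and the third is at least $\frac{16}{17}(e^{1.7}-1)>4$. Hence $I_\delta(z)<0$ by Lemma~\ref{lem:sign}(ii).

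As $n$ varies, $z$ stays between two positive constants. In each case it therefore lies in a fixed compact interval on which $I_\delta$ has no zero, so $|I_\delta(z)|=\Omega(1)$. By Lemma~\ref{lem:lead}, \wop the neighbour nearer to $c$ is strictly ahead at time $\sigma$, and by Lemma~\ref{lem:decide} it then wins the run. The landscape is thus unimodal with optimum $c$, and Lemma~\ref{lem:tuner}(ii) gives the remaining claims.
\end{proof}

\subsection{Arbitrary Discretisations}

Unimodality does not depend on the choice $d=10$ and $\phi=3$. If the location of the optimum is not required, it can be proved without numerical estimates.

\begin{theorem}\label{thm:grids}
For all constants $d$ and $\phi$ there is a set $S$ of fewer than $d\phi$ positive reals with the following property. If $\alpha>0$ is a constant outside $S$ and $\kappa=\lfloor\alpha n^2\rfloor$, then the landscape for LO is unimodal, so the conclusions of Lemma~\ref{lem:tuner}(ii) hold.
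\end{theorem}

\begin{proof}
By \eqref{eq:identity} and the shape of $I_\delta$, the curves $f_a$ and $f_b$ of two neighbours agree at no more than one positive argument. Let $S$ be the set of these arguments, and let $\alpha\notin S$.

For neighbours $a$ and $b$, in either order, put $s=\min\{\alpha,\tau_a(1),\tau_b(1)\}$. If $s<\alpha$, then $\max\{f_a(s),f_b(s)\}=1$. Hence $f_a(s)=f_b(s)$ would force $\tau_a(1)=\tau_b(1)$. This is a non-trivial polynomial equation for $e^{1/d}$ with rational coefficients, which is impossible because $e$ is transcendental. So one of the two values is larger, say $f_a(s)>f_b(s)$. By \eqref{eq:identity} and Lemmas~\ref{lem:lead} and~\ref{lem:decide}, \wop $a$ wins a run against $b$.

Let $x=\min\{f_b(\alpha),1\}$, so that $\tau_b(x)=\min\{\alpha,\tau_b(1)\}$. If $s=\alpha$, then $f_a(\alpha)>x$, and so $\tau_a(x)<\alpha=\tau_b(x)$. If $s<\alpha$, then $f_a(s)=1>f_b(s)$, and so $\tau_a(x)\le s<\tau_b(x)$. Thus every neighbour $a$ that beats $b$ satisfies $\tau_a(x)<\tau_b(x)$, where $x$ does not depend on $a$. But
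\begin{equation}\label{eq:convex}
\tau_\chi(x)=\sum_{j\ge1}\frac{x^j\chi^{j-2}}{2\,j!}
\end{equation}
is convex in $\chi>0$, so no configuration loses to both of its neighbours. Once the smaller value wins in some pair of neighbours, it therefore wins in every later pair. This is unimodality.
\end{proof}

\subsection{Analysis of Optimisation Time-Based Comparisons for LO}

The negative result for LO needs only Lemma~\ref{lem:curve}.

\begin{theorem}\label{thm:blind}
Let $\beta<\min_{\chi\in\Theta}\tau_\chi(1)$ be a constant. A configurator for LO that uses the optimisation time metric, polynomially many runs and cutoff times of at most $\beta n^2$ is blind. One may take $\beta=0.772075$ if $d=10$, and $\beta=0.772069$ for every $d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:curve} and a union bound, \wop no execution finds the optimum. Every execution then reports the penalty, whatever its configuration. By \eqref{eq:convex}, $\tau_\chi(1)$ is convex in $\chi$. Its minimum over $\chi>0$ is $0.7720693\ldots$, attained at $\chi=1.5936\ldots$\,. Its minimum over multiples of $0.1$ is therefore the smaller of $\tau_{1.5}(1)=0.7737\ldots$ and $\tau_{1.6}(1)=0.772076\ldots$\,.
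\end{proof}

In~\cite[Section~4.2]{hos20} the constant $0.772075$ is stated for every $d$ but proved for $d=10$. Finer discretisations do need a slightly smaller constant. For $d=100$ we have $\tau_{1.59}(1)\approx0.772072$, so \wop the rate $1.59$ finishes within $0.772075n^2$ iterations, while the rate $1.6$ does not.

\section{Tuning the \EA for \Ridge}

For completeness we derive the two theorems of~\cite[Section~3]{hos20}. As there, the main tool is a Chernoff bound on the progress.

\begin{theorem}\label{thm:ridge}
Consider tuning the \EA for \Ridge, and let $0<\varepsilon<1$ be a constant.
\begin{enumerate}
\item[(i)] If $\kappa\ge Cn$ for a large enough constant $C$, then ParamRLS-F reaches $\chi=1$ after at most $6d\phi$ comparisons in expectation.
\item[(ii)] If $\kappa\ge n^{1+\varepsilon}$, then \wop ParamRLS-F returns $\chi=1$ after $N\ge n^\varepsilon$ comparisons.
\item[(iii)] A configurator that uses the optimisation time metric, polynomially many runs and cutoff times of at most $(1-\varepsilon)en^2$ is blind.
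\end{enumerate}
\end{theorem}

\begin{proof}
Let $p=\chi/n$ and $v_\chi=\chi e^{-\chi}$. The current string always has the form $1^k0^{n-k}$. Its steps can be generated by independent variables $\xi_1,\xi_2,\dots$ with values in $\{0,\dots,n\}$ and $\Pr(\xi_j=i)=p^i(1-p)^{n-i}$ for $i\ge1$, where a step that would take $k$ beyond $n$ is discarded. Thus
\[
\sum_{j\le t}\mathbf 1[\xi_j=1]\ \le\ F_\chi(t)-n\ \le\ \sum_{j\le t}\xi_j ,
\]
where the left inequality holds for $t\le T_\chi$ and the right one for all $t$. For fixed $\lambda$, a summand $Y$ of either sum satisfies $\E[e^{\lambda Y}]=1+(e^\lambda-1)v_\chi/n+O(n^{-2})$. Fix $\gamma>0$, and apply Markov's inequality to the exponential of $\lambda$ times the sum, with small $\lambda$ of either sign. Except with probability $2\exp(-\Omega(t/n))$, both sums lie within $\gamma t/n$ of $v_\chi t/n$.

Since $v_\chi\le1/e$, a small $\gamma$ shows that $T_\chi>(1-\varepsilon)en^2$ with probability $1-\exp(-\Omega(n))$. This gives (iii) as in Theorem~\ref{thm:blind}. Taking $\varepsilon=1-1/e$ shows that $T_\chi>n^2$ with such a probability.

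Let $a$ and $b$ be neighbours, with $a$ nearer to $1$. Then $v_a>v_b$, and we take $\gamma<(v_a-v_b)/2$. Except with probability $\exp(-\Omega(n))$, the time $\sigma$ of Lemma~\ref{lem:decide} equals $\kappa$ or exceeds $n^2$. By a union bound over $t=\kappa$ and all $t>n^2$, the probability that $a$ fails to win a run is at most $4\exp(-\Omega(\kappa/n))+\exp(-\Omega(n))$. For $\kappa\ge n^{1+\varepsilon}$ the landscape is therefore unimodal with optimum $1$, and Lemma~\ref{lem:tuner}(ii) gives (ii). For $\kappa\ge Cn$ the bound is at most $1/6$. By Markov's inequality, $a$ then fails in at least half of the $r$ runs with probability at most $1/3$. Lemma~\ref{lem:tuner}(i) with $\eta=1/3$ gives (i).
\end{proof}

\section{Conclusions}

The theorem of Hall, Oliveto and Sudholt on tuning the mutation rate for \LO does not need a computer-assisted proof. A run is decided at the cutoff time or when the optimum is first found, and the lead at that moment is given by the identity~\eqref{eq:identity}. One sign estimate then yields all of their ranges of cutoff times. Convexity of the hitting times in $\chi$ shows that the landscape is unimodal for every constant discretisation and every constant value of $\kappa/n^2$, with finitely many exceptions.

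\end{document}
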